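# Distribution-Free Automatizability of Sum-of-Squares in PAC-Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juba (ITCS 2015) showed that randomly masked examples make proofs detectable in quasipolynomial time when the underlying distribution has a *bias gap*, and asked whether this assumption can be removed. We remove it for sum-of-squares proofs with quasipolynomially bounded size and coefficients, with no restriction on their degree.

- Such proofs are PAC-automatizable in quasipolynomial time over *every* distribution. The number of examples is independent of the number of variables. The masking rates may be unknown and may depend on the hidden values. The best bound we know of from earlier work is the classical $n^{O(\sqrt{n\log n})}$.
- A random constant fraction of a *single* satisfying assignment suffices to compute, in quasipolynomial time, a certificate that a system has no such refutation.

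These results cover Nullstellensatz and Sherali–Adams with unary coefficients, reversible resolution, and polynomial calculus with resolution (PCR) under a bound on coefficient growth. They leave unrestricted resolution and PCR open. Over a general distribution, masking need not simplify a proof. We instead use the example to construct a lower bound against all small proofs at once.

## 1 Introduction

Suppose that assignments $x\in\{0,1\}^n$ are drawn from an unknown distribution $D$, and that we see only a random fraction of the bits of each. We are given a system of constraints $\varphi$ and would like to establish that $D$ rarely satisfies it. This cannot always be done efficiently, so we ask for success only when there is a short explanation: a small refutation of $\varphi$ from premises that can usually be checked on the visible bits. Neither the premises nor the refutation are given to us. A proof system is *PAC-automatizable* [17] if an efficient algorithm distinguishes this case from the case that $\varphi$ is satisfied with noticeable probability.

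We solve this problem in quasipolynomial time, with no assumption on $D$, for a proof system whose classical search problem is not known to be solvable in time $2^{o(\sqrt n)}$.

### 1.1 Motivation and context

Khardon and Roth [19] and Valiant [25] initiated the study of reasoning from examples. Juba [16] showed that learning the premises costs essentially nothing: one restricts the query by each example and calls a classical theorem prover. He later applied this approach to sum-of-squares proofs of bounded degree and bounded norm [18]. These results hold for all distributions, but they require a proof system that is already tractable without data.

Once the degree is unbounded, the classical problem is hard. Automating resolution, Nullstellensatz or PCR is NP-hard [5, 8]. For sum-of-squares refutations of size $S$ from low-degree axioms, the size-degree trade-off of Atserias and Hakoniemi [4], which follows Clegg, Edmonds and Impagliazzo [7], gives time $n^{O(\sqrt{n\log S})}$. We know of no better bound even for *weak* automatizability [3], where one only has to distinguish satisfiable systems from systems with small refutations.

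The discovery of [17] was that examples can make the search itself easier. Suppose that, conditioned on any few literals, each variable is either almost determined or takes both values with probability at least $\beta$. Then PCR is PAC-automatizable in time $n^{O(\beta^{-1}\log n)}$. Under this bias gap, each monomial of high degree is either set to zero by the example or can be shortened by learned rules.

Ordinary data often has no such gap. If attributes occur independently with frequency $n^{-1/2}$, then the monomial asserting that $\sqrt n$ given attributes are all absent is true with constant probability. Masking does not remove it, and no valid rule shortens it. Juba named the removal of the bias gap as his most pressing open problem, with a distribution-free theorem as the final goal. He also asked for more general masking processes and for proof systems incomparable with PCR [17, Section 5].

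### 1.2 Setting and results

As in [17], queries and premises are polynomial equations in Boolean variables and their negations. We measure a sum-of-squares refutation by its *weight*, the total magnitude of its coefficients (Definition 5). A refutation with polynomially many monomials and polynomially bounded coefficients has polynomial weight, whatever its degree.

The bits of an example are revealed independently. The probability of revealing a bit may depend arbitrarily on its position and on the entire assignment, provided that it is bounded away from $0$ and $1$. Masking completely at random, the model of [17], is a special case.

#### 1.2.1 Statement and discussion of results

**Theorem 1 (Main result, cf. Theorem 15)** *Sum-of-squares refutations of quasipolynomial weight, from premises with quasipolynomially many monomials, are PAC-automatizable in quasipolynomial time over every distribution under independent masking. For accuracy $\gamma$ and confidence $1-\delta$, the algorithm uses $\lceil\gamma^{-2}\ln(1/\delta)\rceil$ examples.*

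The refutation may also derive any number of clauses of polylogarithmic width and reuse them freely. The weight bound then applies separately to the derivation of each clause.

Theorem 1 needs no assumption on $D$ because it never compares two examples. It follows from a statement about one assignment.

**Theorem 2 (One example, cf. Theorem 13)** *There is a quasipolynomial-time algorithm that takes a system $\varphi$, a quasipolynomial bound $S$ and a partial assignment, and may output a certificate that $\varphi$ has no sum-of-squares refutation of weight $S$. Its certificates are always correct. If the partial assignment reveals a random constant fraction of any fixed satisfying assignment, then it outputs a certificate with high probability.*

The algorithm does not complete the assignment. That would be as hard as solving SAT, since one can replace each variable of a formula by a parity of many new variables, and then the revealed bits carry essentially no information about the original ones.

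The weight bound is a real limitation. Sum-of-squares simulates PCR [6], but the simulation may produce enormous coefficients. For Sherali–Adams, large coefficients are provably needed even to simulate resolution [12]. So Theorem 1 answers Juba's question for proofs of bounded weight, while his theorem remains the stronger one for unrestricted PCR over distributions with a bias gap.

**Relationship to population recovery.** Moitra and Saks [23] estimate the probability of a given assignment, and hence of a given monomial, from masked examples of any distribution. Here the monomials of the proof are unknown, and there are exponentially many candidates. We never estimate their probabilities.

### 1.3 Technical overview

#### 1.3.1 Overview of the certificate, Theorem 13

Let $X$ be the set of literals falsified by a satisfying assignment. A monomial, viewed as a set $a$ of literals, is true exactly when $|a\cap X|=0$. To exclude refutations of small weight, it suffices to assign vectors to all monomials that behave *approximately* like these truth values. Approximate certificates of this kind were used against unary Sherali–Adams by de Rezende, Potechin and Risse [9].

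If $|a\cap X|\le R$, a Chebyshev polynomial in $|a\cap X|$ of degree about $\sqrt R$ approximates the truth value of $a$, as in approximate inclusion–exclusion [21]. We regard it as a polynomial in the *description* of the monomial. Suppose we had a vector $q$ such that $\sum_{i\in a}q_i$ roughly estimates $|a\cap X|$. We could then assign zero to monomials with a large estimate, and search for a low-degree polynomial that handles the others. The required conditions range over all pairs of monomials. We enforce them by optimizing over pseudo-expectations on such pairs, as is done for directions in the definition of certifiable subgaussianity [20].

We cannot hope for an estimate that is right for every $a$. It only has to be right for the pseudo-expectations that arise during the search. For each of them, this amounts to a spectral comparison between $\sum_{i\in X}A_i$ and $\sum_i q_iA_i$, for explicit positive semidefinite matrices $A_i$. Either the comparison holds and the search advances, or the example lets us improve $q$.

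At degree $d$ these matrices have dimension $n^{O(d)}$, so sampling error forces $R$ to be about $d\cdot\mathrm{polylog}(n)$. We therefore cannot afford exact inclusion–exclusion, which needs degree $R$. The square root in the Chebyshev bound is what allows a polylogarithmic choice of $d$.

#### 1.3.2 Overview of the estimator, Theorem 10

The matrices depend on earlier values of $q$, and hence on the example. So we must reuse one example for many adaptive rounds. Our tools come from adaptive data analysis: multiplicative updates [15], and holdout sets with description-length arguments [10]. The closest earlier result is that of Ghazi et al. [11], who privately answer a family of scalar queries, given in advance, with small relative and polylogarithmic additive error. We need adaptive matrix queries, and give a self-contained construction.

We draw $O(\log n)$ subsamples from the example and use each to check its predecessor. Every failed comparison is reduced to a set of literals with a short description. Two consecutive subsamples can disagree substantially only to the extent that information about them has been released. It follows that the information released decays geometrically from one subsample to the next. The last subsample never influences the run, so ordinary concentration applies to it.

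## 2 Our setting: background and approach

### 2.1 PAC-Semantics and partial examples

We assume $n\ge2$ and identify the $m=2n$ literals $x_i,\bar x_i$ with $[m]$. Polynomials are multilinear in these $m$ indeterminates. A monomial is a subset of $[m]$, and monomials are multiplied by taking unions. We write $\|P\|$ for the sum of the absolute values of the coefficients of $P$.

A *system* is a finite set of polynomials, each asserted to vanish. Queries have rational coefficients and always include the complementarity axioms $1-x_i-\bar x_i$. We write $|\varphi|$ for the length of $\varphi$ in bits. A set $X\subseteq[m]$ *satisfies* a system if its polynomials vanish when the indeterminates in $X$ are $0$ and all others are $1$.

A *partial example* of $x$ is a string $\rho\in\{0,1,*\}^n$ obtained by replacing some bits of $x$ with $*$. We write $\sigma\subseteq\rho$ if $\rho$ extends $\sigma$, and $P|_\rho$ for the result of substituting the revealed values into $P$. We use the following class of masking processes in the sense of Michael [22].

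**Definition 3 (Independent masking)** *A masking process $M$ is $(\mu,\mu')$-independent if, given $x$, it reveals the bits independently, bit $i$ with some probability $\mu_i(x)\in[\mu,1-\mu']$. We write $M(D)$ for the resulting distribution on partial examples when $x$ is drawn from $D$.*

The algorithm knows $\mu,\mu'>0$, but not the functions $\mu_i$.

**Definition 4 (Witnessing)** *A partial example $\rho$ determines a monomial if it sets one of its literals to $0$ or all of them to $1$. It witnesses a system $\psi$ if it determines every monomial of $\psi$ and $P|_\rho=0$ for every $P\in\psi$.*

For polynomial equations, this agrees with [17, Definitions 15 and 16]. There $P=0$ is treated as a pair of threshold constraints, and adding the two witnessing conditions shows that no monomial can be undetermined.

### 2.2 Propositional proof systems

**Definition 5 (Sum-of-squares [13] and weight)** *A refutation of a system $\Phi$ is an identity of real multilinear polynomials*
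$$\sum_j Q_j^2+\sum_{P\in\Phi}R_PP=-1 .$$
*Its weight is $\sum_j\|Q_j\|^2+\sum_P\|R_P\|\,\|P\|$.*

Nullstellensatz is the case with no squares. Sherali–Adams is also included, since $cT=(\sqrt c\,T)^2$ for a monomial $T$ and $c\ge0$.

Encode a clause by the monomial that is true when the clause is false. A step of reversible resolution [12] then changes the sum of the current monomials by $\pm T(1-x_i-\bar x_i)$, so such a refutation has weight linear in its size.

For PCR, give an axiom $P$ the weight $\|P\|$, and let multiplication by a variable preserve weight. Give $aP+bP'$ the weight $|a|W+|b|W'$ when $P$ and $P'$ have weights $W$ and $W'$. Expanding a PCR refutation gives an identity whose weight is at most that of the last line.

**Definition 6 (Refutations with lemmas)** *A $(w,S)$-refutation of $\Phi$ is a sequence of monomials $T_1,\dots,T_k$ of degree at most $w$, with $T_k=1$, such that each system $\Phi\cup\{T_1,\dots,T_{j-1},\,1-T_j\}$ has a refutation of weight at most $S$.*

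The case $w=0$ is Definition 5. Every resolution refutation of width $w$ is a $(w,O(1))$-refutation. We always take $S\ge1$.

**Proposition 7 (Restrictions)** *If $\Phi\cup\psi$ has a refutation of weight at most $S$ and $\sigma$ witnesses $\psi$, then so does $\Phi|_\sigma$.*

**Proof:** Substituting $\sigma$ preserves the identity, increases no norm, and sends every member of $\psi$ to zero. ■

## 3 Estimating matrix sums from one example

Let $X\subseteq[m]$ be unknown. A *$\nu$-sample* of $X$ is a random set $H\subseteq X$ that contains each element of $X$ independently, with probability at least $\nu$.

A *matrix query* is a tuple $A=(A_1,\dots,A_m)$ of symmetric operators with $0\preceq A_i\preceq I$. For a vector $u$, put $A(u)=\sum_iu_iA_i$ and $u(B)=\sum_{i\in B}u_i$. Let $u|_E$ be $u$ with its entries outside $E$ set to zero. We identify sets with their indicator vectors.

Operators are specified by rational bilinear forms relative to a rational inner product. Thus a semidefinite inequality can be tested exactly, and a violating vector can be found when it fails.

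Throughout this section there are at most $Q$ queries, each of dimension at most $N$, where $N\ge2$. The allowed failure probability is $\delta$. Put
$$J=\lceil\log_3m\rceil+1,\qquad \alpha=1/J,\qquad \beta=\alpha/3,\qquad \Gamma=\lceil1080J^3\ln m\rceil,\qquad t_0=\ln(8J/\delta).$$

### 3.1 Short descriptions of spectral discrepancies

The first lemma is a relative-error form of an argument from the learning of quantum states [1, 2].

**Lemma 8** *Fix a query $A$ and $\theta\in(0,1]$. There is a rule, depending only on $A$ and $\theta$, that decodes sequences of signed indices into subsets of $[m]$ and has the following property. Given a unit vector $h$, with $v_i=\langle h,A_ih\rangle$, one can efficiently find a sequence of length at most $128\ln N/(\beta^2\theta)$ whose decoded set $B$ satisfies*
$$\{i:v_i\ge(1+\beta)\theta\}\subseteq B\subseteq\{i:v_i\ge\theta\}.$$

**Proof:** Given a sequence, let $F$ be $\beta/16$ times the corresponding signed sum of the $A_i$. Put $\hat v_i=\mathrm{Tr}(A_ie^F)/\mathrm{Tr}\,e^F$. The decoder computes each $\hat v_i$ to within $\beta\theta/4$ by a fixed deterministic routine. It includes $i$ in $B$ if the result is at least $(1+\beta/2)\theta$.

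Start from the empty sequence. While some index $i$ violates one of the inclusions, append it, with sign $+$ if it is missing from $B$ and sign $-$ otherwise. The potential $\ln\mathrm{Tr}\,e^F-\langle h,Fh\rangle$ is nonnegative and starts at most $\ln N$.

For $s=\pm\beta/16$ we have $e^{sA_i}\preceq I+(s+s^2)A_i$. By the Golden–Thompson inequality $\mathrm{Tr}\,e^{F+F'}\le\mathrm{Tr}(e^Fe^{F'})$, a step changes the potential by at most
$$(s+s^2)\hat v_i-sv_i .$$
If $s>0$, then $\hat v_i\le(1+3\beta/4)\theta$ and $v_i\ge(1+\beta)\theta$. If $s<0$, then $\hat v_i\ge(1+\beta/4)\theta$ and $v_i<\theta$. In both cases the change is at most $-|s|\beta\theta/4+2s^2\theta=-\beta^2\theta/128$. ■

Let $\theta_k=(1+\beta)^{-k}$, and let $k^*=O(\log^2m)$ be least with $\theta_{k^*+1}\le1/m$. Our algorithm will make fewer than $4J$ comparisons per query.

A *record* consists of a header, a sequence of signed indices, and an end marker. The header names a query number, a comparison, and a threshold index $k\le k^*$. It has a fixed length $O(\log(mQ/\delta))$, padded to at least $t_0+2$ bits. Each other symbol takes $\lceil\log_2(2m+1)\rceil$ bits. Given the query, a record describes a set by Lemma 8 with $\theta=\theta_k$.

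**Lemma 9** *There is an integer $\tau=O(\log^8m\cdot\log(NQ/\delta))$ with the following property. Suppose that $u,u'\in[0,1]^m$ and*
$$A(u)\not\preceq(1+\alpha)^2A(u')+\tau I.$$
*Then one can efficiently find a record, of some length $b$, describing a set $B$ with*
$$u(B)\ge(1+\alpha)u'(B)+\Gamma b. \tag{1}$$

**Proof:** Choose a unit vector $h$ violating the inequality, and put $v_i=\langle h,A_ih\rangle\in[0,1]$. Then $\langle u,v\rangle-(1+\alpha)^2\langle u',v\rangle>\tau$. For $1\le k\le k^*$, let $B_k$ be the set given by Lemma 8 at threshold $\theta_k$, and let $b_k$ be the length of its record.

Put $\omega_k=\theta_k-\theta_{k+1}$ and $\bar v=\sum_k\omega_k1_{B_k}$. We claim that
$$v_i/(1+\alpha)-1/m\le\bar v_i\le v_i .$$
This is clear if $v_i=0$. Otherwise let $k_0\ge0$ be least with $\theta_{k_0}\le v_i$. Then $i\in B_k$ for $k>k_0$, and $i\notin B_k$ for $k<k_0$. So $\theta_{k_0+1}-\theta_{k^*+1}\le\bar v_i\le\theta_{k_0}$. The claim follows since $v_i\le(1+\beta)^2\theta_{k_0+1}$ and $(1+\beta)^2\le1+\alpha$.

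Consequently
$$\sum_k\omega_k\big(u(B_k)-(1+\alpha)u'(B_k)\big)>\frac{\tau}{1+\alpha}-1 .$$
On the other hand, $\sum_k\omega_k\le1$ and $\omega_k\le\beta\theta_k$, so
$$\sum_k\omega_kb_k=O\big(\log(mQ/\delta)+k^*\beta^{-1}\log N\log m\big)=O\big(\log^4m\cdot\log(NQ/\delta)\big).$$
Choose $\tau$ so that $\tau/2-1$ is at least $\Gamma$ times this bound. Then some $k$ satisfies (1). ■

### 3.2 A hierarchy of holdouts

**Algorithm 1: Estimate.** Given $H$, form subsets $y_1,\dots,y_J$ by placing each element of $H$ in each $y_j$ independently with probability $1/J$. Maintain a vector $q\in(0,1]^m$ and a level $\ell_i\in[J]$ for each $i$. Initially $q_i=1/m$ and $\ell_i=1$.

On a query $A$, test the inequality
$$A(u|_E)\preceq(1+\alpha)^2A(u'|_E)+\tau I$$
for each of the following comparisons, in a fixed order.

- *Fit $j$*, for $1\le j\le J$. Here $E=\{i:\ell_i=j\}$, and $(u,u')$ is $(y_j,q)$ or $(q,y_j)$.
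- *Link $j$*, for $2\le j\le J$. Here $E=\{i:\ell_i<j\}$, and $(u,u')$ is $(y_j,y_{j-1})$ or $(y_{j-1},y_j)$.

If all of them hold, reply *pass*. Otherwise apply Lemma 9 to $u|_E$ and $u'|_E$ for the first one that fails. Replace $B$ by $B\cap E$, so that (1) holds for $u$ and $u'$ themselves. Make the following change for every $i\in B$, and reply *update*.

- For $(y_j,q)$, set $q_i\leftarrow\min\{1,(1+\alpha)q_i\}$.
- For $(q,y_j)$, set $q_i\leftarrow q_i/(1+\alpha)$.
- For link $j$, set $\ell_i\leftarrow j$ and $q_i\leftarrow1/m$.

**Theorem 10** *Let $H$ be a $\nu$-sample of $X$. Suppose that the queries are chosen by a deterministic procedure whose only access to $H$ is through $q$ and the replies. Then Algorithm 1 makes at most $2mJ$ updates. For some $K=O(\log^9m\cdot\log(NQ/\delta))$, with probability at least $1-\delta$, every query that passes satisfies*
$$A(q)\preceq13A(X)+KI\qquad\text{and}\qquad A(X)\preceq\frac{32J}{\nu}\big(A(q)+KI\big) \tag{2}$$
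*for the current $q$. Each query takes time polynomial in its length and $\log(Q/\delta)$.*

**Proof:** Let $Z_j$ be the set of indices that ever have level $j$. Let $b_j$ be the total length of the records for fit $j$ and link $j$, and put $b_{J+1}=0$.

*Step 1: the cost of fitting.* Consider the potential
$$\sum_i\big(y_{j,i}\ln(mq_i)-q_i+1/m\big).$$
The sum runs over the indices that have so far entered level $j$, and a term is frozen when its index leaves that level. Each term starts at zero. The sum never exceeds $y_j(Z_j)\ln m+1$.

An upward update increases the sum by at least $y_j(B)\ln(1+\alpha)-\alpha q(B)$. The cap at $1$ only helps, since each term is decreasing for $q_i\ge1$. A downward update increases the sum by $\alpha q(B)/(1+\alpha)-y_j(B)\ln(1+\alpha)$. By (1) and $\alpha/(1+\alpha)\le\ln(1+\alpha)\le\alpha$, both gains are at least $\alpha\Gamma b/2$. So the records for fit $j$ have total length at most
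$$\frac{2J}{\Gamma}\big(y_j(Z_j)\ln m+1\big)\le m. \tag{3}$$
In particular $b_1\le m$. Every link update raises the level of some index, so there are at most $2mJ$ updates altogether.

*Step 2: the cost of links.* Let $j\ge2$. An index enters level $j$ at most once. So $Z_j$ is the disjoint union of the sets $B$ of the link $j$ updates. Split it into $Z^+$ and $Z^-$, according to whether $u$ was $y_j$ or $y_{j-1}$. Put $n_j=y_j(Z^+)+y_{j-1}(Z^-)$.

Summing (1) shows that the records for link $j$ have total length at most $n_j/\Gamma$, and that
$$y_j(Z^+)\ge(1+\alpha)y_{j-1}(Z^+),\qquad y_{j-1}(Z^-)\ge(1+\alpha)y_j(Z^-). \tag{4}$$
Hence $y_j(Z_j)\le n_j$. Together with (3), this gives
$$b_j\le\frac{3J\ln m}{\Gamma}(n_j+1). \tag{5}$$

*Step 3: disagreement requires information.* Fix $j\ge2$. Condition on all $y_k$ with $k\notin\{j-1,j\}$ and on the vector $y_{j-1}+y_j$. By symmetry, the nonzero entries of $y_j-y_{j-1}$ are now independent uniform signs.

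Fix a set $Z$ and put $z=(y_{j-1}+y_j)(Z)$. If $y_j(Z)\ge(1+\alpha)y_{j-1}(Z)$, then $(y_j-y_{j-1})(Z)\ge\alpha z/3$. Hoeffding's inequality therefore gives, for all $t>0$,
$$\Pr\big[y_j(Z)\ge(1+\alpha)y_{j-1}(Z)\text{ and }y_j(Z)\ge t\big]\le e^{-\alpha^2t/18}. \tag{6}$$
The same holds with $y_j$ and $y_{j-1}$ exchanged.

Only fits $j-1,j$ and links $j-1,j,j+1$ read $y_{j-1}$ or $y_j$. Concatenate their records, in order, into a string $s$. Then $|s|\le b_{j-1}+b_j+b_{j+1}$. The whole run can be reconstructed from $s$ and the other $y_k$: one of these comparisons fails exactly when the next record names it and the current query, and that record then describes the update. So $Z^+$ and $Z^-$ are functions of $s$.

Apply (6) to the two sets determined by each possible string $s$, with $t=18J^2(2|s|+t_0)$. Since $\sum_se^{-2|s|}<2$, a union bound over $s$, $j$ and the two signs has total probability at most $4Je^{-t_0}=\delta/2$. Outside this event, (4) implies that for every $j\ge2$,
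$$n_j+1\le72J^2(b_{j-1}+b_j+b_{j+1}+t_0).$$
By (5) and the choice of $\Gamma$, we obtain
$$4b_j\le b_{j-1}+b_{j+1}+t_0 .$$
Downward induction from $b_{J+1}=0$ gives $b_j\le b_{j-1}/3+t_0/2$. Hence
$$b_J\le m/3^{J-1}+3t_0/4<t_0+2 .$$
Every record has at least $t_0+2$ bits. So $b_J=0$, and no comparison that reads $y_J$ ever fails.

*Step 4: the last holdout.* Consider the modified run that skips fit $J$ and link $J$. It is determined by $y_1,\dots,y_{J-1}$, and it equals the real run whenever $b_J=0$.

Condition on $y_1,\dots,y_{J-1}$. The entries of $y_J$ remain independent. Their means $z_i$ vanish outside $X$, and for $i\in X$ we have $z_i\ge\nu/(eJ)$. Indeed, if $i$ lies in an earlier $y_k$ then $z_i=1/J$, and otherwise $z_i\ge\nu(1-1/J)^{J-1}/J$.

We use the following consequence of Lieb's theorem [24, Corollary 3.3]. For a fixed symmetric matrix $F$ and a random symmetric matrix $Y$,
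$$\mathbb E\,\mathrm{Tr}\,e^{F+Y}\le\mathrm{Tr}\exp(F+\log\mathbb E\,e^Y).$$
For $s=\pm1$ we have $\log\mathbb E\,e^{sy_{J,i}A_i}\preceq(e^s-1)z_iA_i$. Applying the inequality once for each $i$ gives
$$\mathbb E\,\mathrm{Tr}\exp\big(sA(y_J)-(e^s-1)A(z)\big)\le N .$$
Put $t_1=\ln(4NQ/\delta)$. By Markov's inequality, except with probability $\delta/2$, every query of the modified run satisfies
$$A(y_J)\preceq(e-1)A(z)+t_1I,\qquad(1-1/e)A(z)\preceq A(y_J)+t_1I. \tag{7}$$

*Step 5: telescoping.* Suppose that $A$ passes in the real run. Put $Y_0=A(q)$ and
$$Y_j=A(y_j|_{\{\ell_i\le j\}})+A(q|_{\{\ell_i>j\}}),$$
so that $Y_J=A(y_J)$. Fit $j$ and link $j$ give $Y_j\preceq(1+\alpha)^2Y_{j-1}+2\tau I$, and likewise with $Y_j$ and $Y_{j-1}$ exchanged. Since $(1+\alpha)^{2J}\le e^2$,
$$A(y_J)\preceq e^2\big(A(q)+2J\tau I\big),\qquad A(q)\preceq e^2\big(A(y_J)+2J\tau I\big).$$
Combine this with (7) and $\frac{\nu}{eJ}A(X)\preceq A(z)\preceq A(X)$. Since $e^2(e-1)<13$ and $e^3/(1-1/e)<32$, we obtain (2) for any $K\ge e^2(2J\tau+t_1)$. ■

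## 4 Certifying that no small refutation exists

This section uses integers $d\ge1$ and $K\ge3d$, which are fixed in the proof of Theorem 13. Put
$$r=3d,\qquad L=K+1,\qquad R=96JL/\nu,\qquad\eta=(8S)^{-2},\qquad\zeta=2^{1-d/\sqrt R}.$$

### 4.1 Approximate models

For a monomial $a\in\{0,1\}^m$, let $\mathbf m(a)$ be the vector of all products $\prod_{i\in I}a_i$ with $|I|\le d$. For a symmetric matrix $G$, put $g(a,b)=\mathbf m(a)^{\top}G\,\mathbf m(b)$. We always write $c=a\cup b$, that is, $c_i=a_i+b_i-a_ib_i$.

Given $q\in(0,1]^m$, call $a$ *light* if $q(a)\le L$, and *heavy* otherwise. The following quantities are the *defects* of $G$ for a system $\Phi$. Each is an affine function of $G$.

- (D0) $\pm(g(\emptyset,\emptyset)-1)$.
- (D1) $\|P\|^{-2}\sum_{T,T'\text{ light}}p_Tp_{T'}\,g(T,T')$, for each nonzero $P=\sum_Tp_TT$ in $\Phi$.
- (D2) $\pm(g(a,b)-g(c,c))$, for each pair $(a,b)$ with $q(c)\le2L$.
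- (D3) $(q(c)-K)\,g(c,c)$, for each such pair.

**Lemma 11** *If $G\succeq0$ and all its defects are at most $\eta$, then $\Phi$ has no refutation of weight at most $S$.*

**Proof:** Put $v_a=G^{1/2}\mathbf m(a)$ for light $a$, and $v_a=0$ for heavy $a$. We claim that for all $a$ and $b$,
$$\big|\langle v_a,v_b\rangle-|v_c|^2\big|\le2\eta. \tag{8}$$
If $c$ is light, this follows from (D2). If $a$ or $b$ is heavy, then so is $c$, and both terms vanish. In the remaining case $L<q(c)\le2L$. Then (D3) gives $0\le g(c,c)\le\eta$, and (D2) gives $|g(a,b)|\le2\eta$. This proves (8). Taking $b=\emptyset$ and using (D0) shows that $|v_a|\le2$.

Extend $T\mapsto v_T$ and $\lambda(T)=|v_T|^2$ linearly to polynomials. By (8), $\lambda(Q_j^2)\ge-2\eta\|Q_j\|^2$. By (D1), $|v_P|\le\sqrt\eta\,\|P\|$ for $P\in\Phi$. Therefore
$$\lambda(R_PP)\ge-|v_{R_P}|\,|v_P|-2\eta\|R_P\|\,\|P\|\ge-4\sqrt\eta\,\|R_P\|\,\|P\|.$$
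A refutation of weight at most $S$ would give $-\lambda(1)\ge-4\sqrt\eta\,S=-1/2$. But $\lambda(1)\ge1-\eta>1/2$. ■

### 4.2 Pseudo-expectations over monomials

There are exponentially many defects of types (D2) and (D3). We bound them by a semidefinite relaxation.

Let $\mathcal P_k$ be the span of the functions of $(a,b)$ that depend on at most $k$ of the pairs $(a_i,b_i)$. Its dimension is at most $(3m+1)^k$. Call a linear functional $\tilde{\mathbb E}$ on $\mathcal P_{2r+2}$ *admissible* if $\tilde{\mathbb E}[1]=1$ and
$$\tilde{\mathbb E}[f^2]\ge0\quad(f\in\mathcal P_{r+1}),\qquad\tilde{\mathbb E}[(2L-q(c))f^2]\ge0\quad(f\in\mathcal P_r).$$
Call it *definite* if the first inequality is strict for $f\ne0$. Evaluation at any pair with $q(c)\le2L$ is admissible.

The admissible functionals form a bounded set, by Cauchy–Schwarz. The average over all pairs with $|c|\le r+1$ is a rational, strictly feasible point, since $r+1\le L$ and no nonzero member of $\mathcal P_{r+1}$ vanishes on all such pairs. So the ellipsoid method [14] maximizes a linear objective to within $\eta/2$ in time polynomial in $m^r$ and the input length, and returns an exactly admissible rational functional. By mixing in a little of the strictly feasible point, we may take it to be definite.

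We now attach a matrix query to each kind of defect other than (D0).

- For a defect (D1), the query is diagonal, with one entry for each monomial $T$ of $P$. That entry of $A_i$ is $1$ if $i\in T$ and $0$ otherwise.
- A definite $\tilde{\mathbb E}$ gives $\mathcal P_r$ the inner product $\langle f,f'\rangle=\tilde{\mathbb E}[ff']$, whose norm we denote $\|f\|_2$. The query of $\tilde{\mathbb E}$ is defined by $\langle f,A_if'\rangle=\tilde{\mathbb E}[c_iff']$.

If $e$ is a $\{0,1\}$-valued function of one pair $(a_i,b_i)$ and $f\in\mathcal P_r$, then
$$\tilde{\mathbb E}[ef^2]=\tilde{\mathbb E}[(ef)^2]\ge0. \tag{9}$$
So $0\preceq A_i\preceq I$. Admissibility gives $A(q)\preceq2LI$.

Next we describe the matrix that a satisfying assignment provides. With $\mathcal T_d$ the Chebyshev polynomial of degree $d$, let
$$\pi(s)=\mathcal T_d\Big(1+\frac{1-2s}{2R}\Big)\Big/\mathcal T_d\Big(1+\frac1{2R}\Big).$$
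The denominator is at least $\frac12(1+R^{-1/2})^d\ge1/\zeta$. Hence $\pi(0)=1$, $|\pi|\le1$ on $[0,R]$, and $|\pi|\le\zeta$ on $[1/2,R]$. Markov's inequality for polynomials gives $|\pi'|\le2d^2/R\le2R$ on $[0,R]$. It follows that, for $0\le s\le R$,
$$(2s^2-s)\pi(s)^2\le2R^2\zeta^2,\qquad(1-\pi(s))^2\le4Rs. \tag{10}$$

Given $X$, write $\pi(|a\cap X|)=\mathbf p^\top\mathbf m(a)$, and put $G^*=\mathbf p\mathbf p^\top$. The entry of $\mathbf p$ at $I\subseteq X$ is the $|I|$-th forward difference of $\pi$ at $0$, and its other entries vanish. So all its entries have magnitude at most $2^d$.

**Lemma 12** *Suppose that $X$ satisfies $\Phi$ and $\zeta\le\eta/(104R^2)$. Then the following hold at $G=G^*$.*

1. *The defects (D0) vanish.*
2. *A defect (D1) is at most $\eta/4$ if its query satisfies (2).*
3. *If $\tilde{\mathbb E}$ is admissible and definite and its query satisfies (2), then $\tilde{\mathbb E}$ of each expression in (D2) and (D3) is at most $\eta/4$.*

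**Proof:** The first claim follows from $\pi(0)=1$.

For the second, consider a monomial $T$ of $P$. If $T$ is light, then (2) gives $|T\cap X|\le R$, so $\pi(|T\cap X|)$ is within $\zeta$ of the value of $T$. If $T$ is heavy, then (2) gives $13|T\cap X|\ge q(T)-K>0$, so $T$ has value $0$. Since $P$ vanishes, $|\sum_{T\text{ light}}p_T\,\pi(|T\cap X|)|\le\zeta\|P\|$. So the defect is at most $\zeta^2$.

For the third, put $\chi_a=\sum_{i\in X}a_i$, and define $\chi_b$ and $\chi_c$ likewise. For each such $\chi$, define an operator $\hat\chi$ on $\mathcal P_r$ by $\langle f,\hat\chi f'\rangle=\tilde{\mathbb E}[\chi ff']$. Then $\hat\chi_c=A(X)$. From (2) and $A(q)\preceq2LI$, and from (9), we obtain
$$0\preceq\hat\chi_a,\hat\chi_b\preceq\hat\chi_c\preceq RI,\qquad\hat\chi_c\preceq\hat\chi_a+\hat\chi_b. \tag{11}$$

On $\mathcal P_{r-1}$, the operator $\hat\chi$ is multiplication by $\chi$. So $h(\hat\chi)f=h(\chi)f$ whenever $h$ is a polynomial of degree $k$ and $f\in\mathcal P_{r-k}$. In particular, the functions $\pi_a=\pi(\chi_a)$, $\pi_b=\pi(\chi_b)$ and $\pi_c=\pi(\chi_c)$ have norm at most $1$. The spectral theorem and the second part of (10) give
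$$\|(1-\pi(\chi))f\|_2^2\le4R\,\tilde{\mathbb E}[\chi f^2]\qquad(f\in\mathcal P_{2d}). \tag{12}$$

Write $\chi=\sum_{i\in X}e_i$, where $e$ is $a$, $b$ or $c$. Then $\chi^2-\chi=\sum_{i\ne j}(e_ie_j)^2$, so $\tilde{\mathbb E}[(\chi^2-\chi)f^2]\ge0$ for $f\in\mathcal P_{2d}$. With the first part of (10), this gives
$$\tilde{\mathbb E}[\chi\,\pi(\chi)^2f^2]\le\tilde{\mathbb E}[(2\chi^2-\chi)\pi(\chi)^2f^2]\le2R^2\zeta^2\|f\|_2^2\qquad(f\in\mathcal P_d). \tag{13}$$

At $G^*$, the expression in (D2) is, up to sign,
$$\pi_a\pi_b-\pi_c^2=\pi_a\pi_b(1-\pi_c)-\pi_c\pi_a(1-\pi_b)-\pi_c(1-\pi_a)+\pi_c(1-\pi_c).$$
By (12), (11) and (13), in that order,
$$\|\pi_a\pi_b(1-\pi_c)\|_2^2\le4R\,\tilde{\mathbb E}[(\chi_a+\chi_b)\pi_a^2\pi_b^2]\le16R^3\zeta^2,$$
$$\|\pi_c\pi_a(1-\pi_b)\|_2^2\le4R\,\tilde{\mathbb E}[\chi_c\,\pi_c^2\pi_a^2]\le8R^3\zeta^2.$$
The last two terms are bounded in the same way as the second. Since $|\tilde{\mathbb E}[f]|\le\|f\|_2$, the pseudo-expectation of (D2) is at most $16R^{3/2}\zeta\le\eta/4$.

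For (D3), apply the first inequality of (2) to the vector $\pi_c$, and then use (13):
$$\tilde{\mathbb E}[(q(c)-K)\pi_c^2]\le13\,\tilde{\mathbb E}[\chi_c\pi_c^2]\le26R^2\zeta^2\le\eta/4 .\qquad\blacksquare$$

### 4.3 The search

Each defect (D0) or (D1), and each admissible pseudo-expectation of (D2) or (D3), has the form $\langle C,G\rangle+\text{constant}$ with $C$ symmetric. A $\{0,1\}$-valued member of $\mathcal P_{r+1}$ has pseudo-expectation in $[0,1]$. So the entries of $C$ have magnitude at most $m+L$. Hence both $C$ and $G^*$ have Frobenius norm at most
$$W=(m+L)(4m+4)^d .$$

**Algorithm 2: Test($\Phi$).** All calls share one copy of Algorithm 1, which maintains $q$. Set $G=0$. Repeat the following until step 3 has been executed $U=\lceil32W^4/\eta^2\rceil+1$ times, and then return *refuted*.

1. Evaluate the defects (D0) and (D1). For each of the three expressions in (D2) and (D3), find a definite admissible $\tilde{\mathbb E}$ that maximizes it to within $\eta/2$. If none of these values exceeds $\eta/2$, return *not refuted*, together with $(q,G)$.
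2. Otherwise take the first value exceeding $\eta/2$, and write it as $\langle C,G\rangle+\text{constant}$. Unless it is of type (D0), submit its query to Algorithm 1. If the reply is *update*, go back to step 1.
3. Replace $G$ by the projection of $G-\frac{\eta}{4W^2}C$ onto the positive semidefinite cone. Round it to a positive semidefinite matrix on a fixed rational grid, with Frobenius error at most $\eta^2/(100W^3)$.

**Theorem 13** *Let $H$ be a $\nu$-sample of $X$, and let $\Lambda\ge\max\{2,\ln(mS/(\nu\delta))\}$. Suppose that a deterministic procedure, which sees only the previous answers, calls Test on at most $e^{\Lambda^2}$ systems, each of length at most $e^\Lambda$. For suitable $d$ and $K$:*

1. *Every system with a refutation of weight at most $S$ is answered "refuted", whatever $H$ is.*
2. *With probability at least $1-\delta$, no system satisfied by $X$ is answered "refuted".*
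3. *The calls take total time $\exp(O(\Lambda^{14}/\nu))$.*

**Proof:** Take
$$d=\lceil C_1\Lambda^{13}/\nu\rceil,\qquad K=\lceil C_2\Lambda^{10}d\rceil,$$
with constants $C_1\ge C_2\ge1$. The matrix queries have dimension at most $N=(3m+1)^{3d}+\lceil e^\Lambda\rceil$, and there are at most $Q=\lceil e^{\Lambda^2}\rceil U+2mJ$ of them. So $\log(NQ/\delta)=O(d\Lambda)$, with an absolute implied constant. Fix $C_2$ large enough that Theorem 10 holds with this $K$.

Now $R=O(\Lambda^{11}d/\nu)$, so $d/\sqrt R=\Omega(\sqrt{C_1}\,\Lambda)$. On the other hand, $\log(104R^2/\eta)=O(\Lambda+\log C_1)$. Fix $C_1$ large enough that $\zeta\le\eta/(104R^2)$. The total running time is polynomial in $N$ and $Q$, which gives the third claim.

If Test returns *not refuted*, then every defect of $G$ is at most $\eta$, because point evaluations are admissible. Lemma 11 gives the first claim.

For the second claim, assume that every query that passes satisfies (2). By Theorem 10, this has probability at least $1-\delta$. Suppose that $X$ satisfies $\Phi$. Whenever step 3 is reached, the chosen affine function exceeds $\eta/2$ at $G$, and by Lemma 12 it is at most $\eta/4$ at $G^*$. Hence $\langle C,G-G^*\rangle\ge\eta/4$, and
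$$\Big\|G-\frac{\eta}{4W^2}C-G^*\Big\|_F^2\le\|G-G^*\|_F^2-\frac{\eta^2}{16W^2}.$$
Projection does not increase the distance to $G^*$, since $G^*\succeq0$. While that distance is at most $W$, rounding loses less than half of the decrease.

The matrix $G^*$ does not depend on $q$, so updates do not disturb this progress. The squared distance starts at most $W^2$ and drops by at least $\eta^2/(32W^2)$ each time. So step 3 is executed fewer than $U$ times, and the answer is *not refuted*. ■

Theorem 2 is the case of a single call, with $X$ the set of literals falsified by the satisfying assignment and $H$ the set of those that are revealed. The certificate is $(q,G)$. It is checked by step 1, which does not use the example.

## 5 Automatizability over all distributions

It remains to incorporate the unknown premises. Restricting the query by the whole example would eliminate them, but would leave no fresh sample for Test. We therefore hold out a small part of the example. The next lemma shows that the premises need only a few of the held-out bits, so we can try all possibilities for those.

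Fix $\delta_0\in(0,1/2)$, and put
$$\kappa=2\ln\frac{S+n}{\delta_0},\qquad\xi=\frac{\mu'}{2\kappa},\qquad t=\lceil\log_2(1/\delta_0)\rceil .$$
Given a partial example $\rho$ of $x$, *hold out* each revealed bit independently with probability $\xi$. Let $\rho_0$ consist of the other revealed bits. Write $\mu_i=\mu_i(x)$. Conditioned on $x$ and $\rho_0$, the bits missing from $\rho_0$ are held out independently, bit $i$ with probability
$$\frac{\xi\mu_i}{1-\mu_i+\xi\mu_i}\in[\xi\mu,\ \xi\mu_i/\mu']. \tag{14}$$
Call $\sigma$ a *short extension* if it extends $\rho_0$ by assigning at most $t$ further variables.

**Lemma 14** *Fix $x$ and a system $\psi$ with at most $S$ monomials. The probability that $\rho$ witnesses $\psi$, but no short extension $\sigma\subseteq\rho$ does, is at most $2\delta_0$.*

**Proof:** We may assume that $x$ satisfies $\psi$. Form a family of sets of variables as follows. For each monomial of $\psi$ that is false at $x$, take the set of variables of its false literals. For each true monomial, take the singleton of each of its variables. There are at most $S+n$ distinct sets, and a partial example of $x$ witnesses $\psi$ exactly when it reveals a member of each.

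Call $\sum_{i\in E}\mu_i$ the *mass* of a set $E$. Since $\xi\le1/2$, the probability that $\rho_0$ misses a given set of mass above $\kappa$ is at most $e^{-\kappa/2}$. So with probability at least $1-\delta_0$, it meets every such set in the family. Condition on a $\rho_0$ that does.

Start with $\sigma=\rho_0$ and proceed in rounds. In each round, take the first set that $\sigma$ misses. Inspect its previously uninspected variables one at a time until a held-out one is found, and add that bit to $\sigma$. If none is found, stop. In that case $\rho$ misses the set too, since every held-out bit inspected earlier is already in $\sigma$.

By (14), each round succeeds with conditional probability at most $\xi\kappa/\mu'=1/2$. So more than $t$ rounds succeed with probability at most $\delta_0$. If $\rho$ witnesses $\psi$, then no round fails, and the final $\sigma$ witnesses $\psi$. ■

**Algorithm 3: Decide.** Set $\delta_0=\gamma/8$ and draw $\lceil\gamma^{-2}\ln(1/\delta)\rceil$ partial examples. For each example $\rho$, do the following.

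1. Form $\rho_0$, and let $H$ be the set of literals falsified by the held-out bits. Start a new copy of Algorithm 1 on $H$, for use by Test with $\nu=\xi\mu$ and failure probability $\delta_0$.
2. For every short extension $\sigma$, whether or not it agrees with $\rho$, set $\mathcal L_\sigma=\emptyset$. Go through the monomials $T\notin\mathcal L_\sigma$ of degree at most $w$, and add $T$ to $\mathcal L_\sigma$ if Test answers *refuted* on $(\varphi\cup\mathcal L_\sigma\cup\{1-T\})|_\sigma$. Repeat until a complete pass adds nothing.
3. Mark the example if $1\in\mathcal L_\sigma$ for some short extension $\sigma\subseteq\rho$.

Accept if at least a $1-\epsilon$ fraction of the examples are marked, and reject otherwise.

**Theorem 15** *Let $D$ be any distribution on $\{0,1\}^n$, let $M$ be any $(\mu,\mu')$-independent masking process, and let $\epsilon,\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 3*

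- *rejects if $\varphi$ is satisfied with probability at least $\epsilon+\gamma$ under $D$, and*
- *accepts if $\varphi\cup\psi$ has a $(w,S)$-refutation, for some system $\psi$ that has at most $S$ monomials and is witnessed with probability at least $1-\epsilon+\gamma$ under $M(D)$.*

*Its running time per example is*
$$\exp\!\left(O\!\left(\frac{\Lambda^{15}}{\mu\mu'}\right)\right),\qquad\text{where}\quad\Lambda=(w+1)\ln\frac{nS|\varphi|}{\gamma\mu\mu'} .$$

**Proof:** Consider one example, and condition on $x$ and $\rho_0$. Let $X$ be the set of literals that are false under $x$ and unassigned by $\rho_0$. By (14), $H$ is a $\nu$-sample of $X$.

Step 2 runs through all short extensions, so its calls depend on $H$ only through the earlier answers. It makes $m^{O(t+w)}=e^{O(\Lambda^2)}$ calls, on systems of length $e^{O(\Lambda)}$. So Theorem 13 applies with a constant multiple of $\Lambda$. Since $1/\nu=O(\Lambda/(\mu\mu'))$, this gives the time bound.

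Suppose that $x$ satisfies $\varphi$ and that the event in part 2 of Theorem 13 holds. Fix a short extension $\sigma\subseteq\rho$. We claim inductively that every member of $\mathcal L_\sigma$ vanishes at $x$. Indeed, if $T(x)=1$, then $x$ satisfies $\varphi\cup\mathcal L_\sigma\cup\{1-T\}$. The restriction of this system by $\sigma$ mentions only literals unassigned by $\rho_0$, so $X$ satisfies it, and $T$ is not added. In particular $1\notin\mathcal L_\sigma$. So in the first case of the theorem, an example is marked with probability at most
$$1-\epsilon-\gamma+\delta_0 .$$

Now consider the second case, and let $T_1,\dots,T_k=1$ be the $(w,S)$-refutation. Suppose that a short extension $\sigma\subseteq\rho$ witnesses $\psi$. We claim that the final set $\mathcal L_\sigma$ contains every $T_j$. If not, let $T_j$ be the first one missing. By Proposition 7, the system $(\varphi\cup\mathcal L_\sigma\cup\{1-T_j\})|_\sigma$ has a refutation of weight at most $S$. By part 1 of Theorem 13, the last pass would have added $T_j$, a contradiction. So the example is marked. By Lemma 14, this happens with probability at least
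$$1-\epsilon+\gamma-2\delta_0 .$$

The two bounds lie on opposite sides of $1-\epsilon$, each at distance at least $3\gamma/4$. Hoeffding's inequality completes the proof. ■

## 6 Directions for future research

The main remaining question is whether unrestricted resolution and PCR are PAC-automatizable in quasipolynomial time over all distributions. Our approximate models have a small error on each monomial, and a proof that repeatedly reuses wide lines can amplify this error exponentially. Definition 6 avoids the problem for narrow lines, because they can be enumerated and then added as exact axioms. We do not know how to do this for wide lines.

We have also not shown that the examples are necessary. It would be interesting to know whether sum-of-squares with bounded weight is weakly automatizable in quasipolynomial time without data. Theorem 2 constrains any hardness reduction for that problem: the satisfiable instances it produces can be certified once a random constant fraction of a satisfying assignment is leaked.

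Finally, we have not optimized the exponent $15$, and we have treated only equations. Premises that are witnessed inequalities, as in [18], and masking processes that hide bits in correlated groups both appear to need further ideas.
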